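\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bu}{\mathbf u}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Bang-Bang Theorem for Planar and Nearly Planar\\ Fuel-Optimal Transfers at Low Thrust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fuel-optimal low-thrust trajectories are usually computed under the assumption that the throttle is bang-bang, although the maximum principle admits singular arcs at every thrust level. This work gives conditions under which the assumption holds for the exact two-body dynamics with variable mass. The transfers considered have bounded $\Delta v$, and their osculating orbits stay in a compact set of ellipses. They are either planar, with arbitrary time of flight, or slightly inclined, with time of flight at most of the order of the inverse of the thrust. Below a thrust threshold, every Pontryagin extremal between two given non-coaxial orbits is bang-bang, with at most six switchings in any time interval slightly shorter than a revolution. For optimal transfers, the same holds between any two given distinct orbits, with one possible exception: the quasi-circular spiral flown at almost permanent full thrust. The threshold is obtained by compactness. It does not depend on the departure and arrival anomalies or on the time of flight. A spatial example shows that the statement on extremals fails without the restriction on the inclination.
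\end{abstract}

\section{Introduction}
Electric engines change an orbit slowly, often over hundreds of revolutions. When such a transfer is optimized for fuel, Pontryagin's Maximum Principle (PMP) sets the throttle to zero or one according to the sign of a switching function. It gives no direct information on singular arcs, where that function vanishes identically. Indirect solvers are normally built for finitely many switchings, and they have produced solutions with hundreds of them \cite{gergaud,taheri}. Their success does not show that the optimal transfer has this structure.

Singular arcs of the two-body problem have been studied since Lawden found his intermediate-thrust spirals \cite{lawden}. Robbins \cite{robbins} and Kopp and Moyer \cite{kopp} showed that those spirals are not optimal. Other singular arcs, whose thrust has an inward radial component, pass the same test \cite{robbins,marchal}. They are of order two and give rise to chattering \cite{zelikin}. As Chen, Caillau, and Chitour \cite{chen} point out, their existence prevents a global bound on the number of switchings. Structure theorems are available for simpler dynamics, such as powered descent in uniform gravity \cite{leparoux} and linearized relative motion \cite{inci}. Morelli, Giordano, Bonalli, and Topputo \cite{morelli} asked whether singular arcs may safely be ignored in low-thrust mission design. For the planar problem they derived costate-free necessary conditions, and they found numerically that the singular throttle is seldom admissible. Pointwise conditions cannot settle the question, because they have admissible solutions however small the thrust is.

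This work answers the question by looking at the whole transfer. The idea is that one singular or chattering arc, however short, almost determines the costates. It therefore dictates the evolution of the orbit over all the other revolutions, and that evolution turns out to be incompatible with the boundary orbits or with optimality. Three results follow. The first two concern planar or nearly planar transfers with bounded $\Delta v$ that stay in a compact set of ellipses, with a bound on the time of flight in the nearly planar case. First, at low enough thrust all extremals between non-coaxial orbits are bang-bang, with a uniform bound on the switchings per revolution. Second, the same is true of all optimal transfers whose $\Delta v$ is bounded away from zero, except possibly near the full-thrust circular spiral of Edelbaum \cite{edelbaum}. Third, the first statement is false for general spatial extremals.

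Two classical facts on Keplerian primer vectors are used, and both are proved again below: Lawden's formula for the thrust along his spiral \cite{lawden}, and the bound of three burns per revolution from the linearized theory of close orbits \cite{marec}. We also use averaging, for which see \cite{chaplais,geffroy,bombrun,bonnard}. Averaging alone cannot detect singular arcs, since a short one leaves no trace in the limit. The conclusions here concern the exact, unaveraged control.

Section \ref{sec:problem} states the problem. Section \ref{sec:results} contains the theorems and their proofs. Section \ref{sec:space} gives the spatial example, and Section \ref{sec:conclusion} draws the conclusions.

\section{Problem Statement}\label{sec:problem}
Units are such that the gravitational parameter and the initial mass equal one. Let $\varepsilon$ be the maximum thrust and $\gamma=1/(I_{\rm sp}g_0)$. The mass $m$ is replaced by the accumulated velocity increment $w=-\gamma^{-1}\ln m$, and we put $b=1/m=e^{\gamma w}$. The dynamics are
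\begin{equation}\label{dyn}
\dot\br=\bv,\qquad \dot\bv=\bg(\br)+\varepsilon b\,\bu,\qquad \dot w=\varepsilon b\,c,\qquad |\bu|=c\le1,
\end{equation}
where $\bg=-\br/|\br|^3$ and $c$ is the throttle. A transfer is \emph{fuel-optimal} if it minimizes $w(t_f)$ among all solutions with $w(0)=0$, the same time of flight $t_f$, and the same initial and final positions and velocities.

Let $\bp_r$, $\bp$, and $-\lambda$ be the costates of $\br$, $\bv$, and $w$. The Hamiltonian is
\[
H=H_0+\varepsilon b\,(\bp\cdot\bu-\lambda c),\qquad H_0=\bp_r\cdot\bv+\bp\cdot\bg ,
\]
and the switching function is $S=|\bp|-\lambda$. An \emph{extremal} is a solution of Eq.~\eqref{dyn} together with nontrivial costates such that
\begin{equation}\label{pmp}
\bp_r=-\dot\bp,\qquad \ddot\bp=\frac{\partial\bg}{\partial\br}\,\bp,\qquad \dot\lambda=\gamma S\dot w,\qquad \bp\cdot\bu-\lambda c=Sc=S_+ ,
\end{equation}
where $S_+=\max(S,0)$. Along it, $H$ is constant. By the PMP, fuel-optimal transfers are extremals. Neither normality nor transversality conditions are assumed.

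Orbits are described by equinoctial elements $I=(n,E,j)$. Here $n=a^{-3/2}$ is the mean motion, $E\in\mathbb R^2$ has norm equal to the eccentricity $e$, and $j\in\mathbb R^2$ has norm $\tan(i/2)$, where $i$ is the inclination. In the plane $i=0$, $E$ is the eccentricity vector $\mathbf e$ and $j$ is omitted. The mean longitude is $\ell$, and $\av{\cdot}$ denotes the average over $\ell$. The Gauss equations have the form
\[
\dot I=\varepsilon b\,G(I,\ell)\bu,\qquad \dot\ell=n+\varepsilon b\,\mathbf q(I,\ell)\cdot\bu,
\]
with $G=\partial I/\partial\bv$ and $\mathbf q$ smooth. Let $P$ and $\varepsilon\nu$ be the costates of $I$ and $\ell$, and let $h=H/\varepsilon$. A prime denotes the derivative in the slow time $\tau=\varepsilon t$, and $\tau_f=\varepsilon t_f$. Then
\begin{equation}\label{slow}
\bp=G^{\top}P+\varepsilon\nu\,\mathbf q,\qquad n\nu+bS_+=h,\qquad P'=-\nu\,dn-b\,(\partial_I\bp)\cdot\bu,\qquad \lambda'=\gamma bS_+ .
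\end{equation}

The following data are fixed throughout: the specific impulse, a compact set $\mathcal D$ of orbits with $e<1$ and $i<\pi$, a number $W>0$, and a number $\vartheta\in(0,1)$, for instance $0.99$. A transfer is \emph{confined} if its osculating orbit stays in $\mathcal D$ and $w(t_f)\le W$. This is a property of the transfer under study, and is not imposed on its competitors. Two settings are considered.
\begin{itemize}
\item[(P)] The problem is planar, costates included, and $t_f$ is arbitrary.
\item[(N)] The problem is spatial, $i(t)\le i_0$ along the transfer, and $\varepsilon t_f\le W$.
\end{itemize}
An extremal is \emph{regular} if $S$ has at most six zeros in every interval $[t,\,t+2\pi\vartheta/n(t)]\cap[0,t_f]$. A regular extremal consists of finitely many full-thrust and coast arcs. It has no singular arc and does not chatter.

\section{General Results}\label{sec:results}
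\subsection{Main Statements}

\begin{theorem}\label{thm1}
For every $\delta>0$ there are $\varepsilon_0,i_0>0$ such that, in settings {\rm(P)} and {\rm(N)}, every confined extremal with $\varepsilon<\varepsilon_0$ and $|\mathbf e(0)\times\mathbf e(t_f)|\ge\delta$ is regular.
\end{theorem}

\begin{theorem}\label{thm2}
For every $\delta>0$ there are $\varepsilon_0,i_0>0$ such that, in settings {\rm(P)} and {\rm(N)}, every confined fuel-optimal transfer with $\varepsilon<\varepsilon_0$ and $w(t_f)\ge\delta$ is regular, unless all of the following hold:
\begin{equation}\label{spiral}
\max_t e(t)<\delta,\qquad \varepsilon\int_0^{t_f}(1-c)\,dt<\delta,\qquad
\Big|\,w(t_f)-\big|a(0)^{-1/2}-a(t_f)^{-1/2}\big|\,\Big|<\delta .
\end{equation}
\end{theorem}

Let $T(w)=(1-e^{-\gamma w})/\gamma$ be the slow time needed to spend $w$ at full thrust.

\begin{corollary}\label{cor1}
Fix two distinct orbits in setting {\rm(P)}.
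\begin{enumerate}
\item If they are not both circular, there is $\varepsilon_0>0$ such that for $\varepsilon<\varepsilon_0$ every confined fuel-optimal transfer between them is regular, for all anomalies and all times of flight.
\item If they are circular, with speeds that differ by $\Delta$, the same holds for all $t_f\ge k\,T(\Delta)/\varepsilon$, where $k>1$ is any fixed number.
\item Every orbit has a neighborhood such that, when both boundary orbits lie in it, the word ``confined'' can be deleted from these two statements.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor2}
If one boundary orbit is circular, Theorem \ref{thm2} holds in setting {\rm(N)} with the bound $i\le i_0$ imposed only at $t=0$ and $t=t_f$.
\end{corollary}

\begin{remark}
The statements have no exceptional set of measure zero. Theorem \ref{thm1} also covers local optima and any other solution of a shooting problem. Optimality is essential in Theorem \ref{thm2}: Lawden's spirals are singular extremals that double the orbit radius with arbitrarily small thrust.
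\end{remark}

\subsection{Main Lemmas}
The letter $C$ denotes positive constants that do not depend on $\varepsilon$. For $z=(I,P)$, put $\bp(z,\ell)=G^\top P$. Along the Kepler orbit $I$, this is a periodic solution of the primer equation in Eq.~\eqref{pmp}, and $H_0=0$. If $P\ne0$ the solution is nontrivial, so its zeros are simple. Hence $P\mapsto\bp(z,\cdot)$ is injective and $\av{GG^\top}$ is invertible. In the plane, define
\[
Z=\{z:\ e=0\ \text{and $P$ is a multiple of $dn$}\}.
\]
On $Z$, the primer is a multiple of $\bv$ and has constant norm.

\begin{lemma}\label{lem:kepler}
Let $z$ be planar with $P\ne0$, and let $F(t)=|\bp|^2$ along the Kepler orbit.
\begin{enumerate}
\item $(1+e\cos\theta)^2F$ is a trigonometric polynomial of degree at most three in the true anomaly $\theta$.
\item If the first four derivatives of $F$ vanish at some time, then $z\in Z$.
\end{enumerate}
\end{lemma}

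\begin{proof}
1. Let $L$ be the angular momentum and $J$ the rotation by $\pi/2$. The pair $(L,E)$ is a set of elements, and $E=-LJ\bv-\hat\br$. If $P=k_0\,dL+\mathbf k\cdot dE$, then
\begin{equation}\label{primer}
\bp=J\big[L\mathbf k+(k_0+J\mathbf k\cdot\bv)\,\br\big].
\end{equation}
Both $f=k_0+J\mathbf k\cdot\bv$ and $f_1=1+e\cos\theta$ have degree at most one in $\theta$, and $\br=L^2\hat\br/f_1$. Thus $f_1^2F=L^2|\mathbf k|^2f_1^2+2L^3ff_1\,\mathbf k\cdot\hat\br+L^4f^2$ has degree at most three.

2. Take the time in question as $t=0$, and rescale so that $r=|\br|=1$ there. We have $\bp(0)\ne0$, since otherwise $\ddot F(0)=2|\dot\bp(0)|^2>0$. Let $\rho=|\bp|$, let $\omega$ be the inertial rotation rate of $\bp$, and let $(\xi,\zeta)$ and $(v_r,v_t)$ be the radial and transverse components of $\bp/\rho$ and $\bv$. The angle from $\br$ to $\bp$ has rate $\chi=\omega-v_t/r$. The primer equation reads
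\[
\ddot\rho=\rho D,\qquad D=\omega^2-\frac{1-3\xi^2}{r^3},\qquad \frac{d}{dt}(\rho^2\omega)=-\frac{3\rho^2\xi\zeta}{r^3}.
\]
By hypothesis $\dot\rho=O(t^4)$. Hence $D=O(t^3)$ and $\dot\omega=-3\xi\zeta/r^3+O(t^4)$. Differentiation gives
\[
\dot D=\frac{3N}{r^4}+O(t^4),\qquad N=(1-3\xi^2)v_r+2\xi\zeta(v_t-2r\omega).
\]
The relation $N=0$ is the necessary condition of \cite{morelli}, with its signs fixed by that of $\omega$. At $t=0$, the equations $D=N=H_0=0$ are
\begin{equation}\label{three}
\omega^2=1-3\xi^2,\qquad \omega^2v_r+2\xi\zeta v_t=4\xi\zeta\omega,\qquad \omega(\zeta v_r-\xi v_t)=\xi .
\end{equation}
The first and third show that $\omega\neq0$. Since $\dot v_r=v_t^2-1$ and $\dot v_t=-v_rv_t$, we also have
\begin{equation}\label{Ndot}
0=\dot N=\xi\zeta v_r(6\chi-2v_t-4\omega)+\omega^2(v_t^2-1)+2(\xi^2-\zeta^2)\chi(v_t-2\omega)+12\xi^2\zeta^2 .
\end{equation}

Suppose that $x=\xi^2\ne0$, so that $0<x<1/3$, and put $d=3-5x$. Equation \eqref{three} gives
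\[
v_r=\frac{6\xi\zeta(1-2x)}{\omega d},\qquad v_t=\frac{\omega(3-4x)}{d},\qquad \chi=-\frac{\omega x}{d}.
\]
Multiplied by $d^2/x$, the four terms of Eq.~\eqref{Ndot} become
\[
12(1-x)(1-2x)(11x-9),\quad (1-3x)(-21+63x-48x^2),\quad -6(1-3x)(1-2x)^2,\quad 12(1-x)d^2 .
\]
Their sum is $-(1-3x)(27-75x+60x^2)$. The quadratic factor, which is the one in Lawden's thrust formula, has negative discriminant. This contradicts Eq.~\eqref{Ndot}.

Therefore $\xi=0$, $v_r=0$, and $\omega^2=1$. Equation \eqref{Ndot} reduces to $3(v_t-\omega)^2=0$. The orbit is circular, and $(\bp,\dot\bp)$ is a multiple of $(\bv,\bg)$ at $t=0$. Thus $\bp$ is a constant multiple of $\bv$, and $z\in Z$.
\end{proof}

An \emph{averaged trajectory} is a solution of
\begin{equation}\label{avg}
I'=b\av{G\bu},\qquad w'=b\av c,\qquad |\bu(\tau,\ell)|\le c(\tau,\ell)\le1,
\end{equation}
with measurable controls. It is an \emph{averaged extremal} if there are functions $P,\lambda$ and constants $\nu,h$ such that, with $\bp=G^\top P$, $S=|\bp|-\lambda$, and $K=b\av{S_+}$,
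\begin{equation}\label{avgpmp}
P'=-\nu\,dn-b\av{(\partial_I\bp)\cdot\bu},\qquad \lambda'=\gamma K,\qquad \bp\cdot\bu-\lambda c=S_+,\qquad n\nu+K=h .
\end{equation}
The third relation implies that $\bu=c\,\bp/|\bp|$ wherever $\bp\neq0$.

For a confined extremal of the exact problem with $\varepsilon$ small, Eq.~\eqref{slow} and $S_+=Sc$ give
\begin{equation}\label{bound}
|\nu|+|P'|+|\lambda'|\le C\big(|h|+(|P|+|\lambda|)\,w'\big).
\end{equation}
The costates can be scaled so that
\begin{equation}\label{norm}
|P|+|\lambda|+|h|\,\tau_f=1
\end{equation}
at a chosen time. If $\tau_f$ is bounded away from zero, Gronwall's inequality then bounds $P,\lambda,h,\nu$ along the whole transfer, uniformly in $\varepsilon$ and $\tau_f$. In particular, $\bp=G^\top P+O(\varepsilon)$. From now on, sequence indices are omitted and subsequences are extracted freely.

\begin{lemma}\label{lem:avg}
Consider confined extremals with $\varepsilon\to0$, with $P,\lambda,h$ uniformly bounded, and with $\tau_f$ bounded away from zero.
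\begin{enumerate}
\item With the origin of $\tau$ placed anywhere on each transfer, a subsequence of $(I,w,P,\lambda)$ converges locally uniformly to an averaged extremal on the limit interval.
\item If also $\tau_f$ is bounded, $\max_t i(t)\to0$, and $w(t_f)$ is bounded away from zero, then the limit $z=(I,P)$ is planar.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The functions are uniformly Lipschitz in $\tau$, so a subsequence converges. During one revolution, $\dot\ell$ is constant up to $O(\varepsilon)$. Hence the image of the measure $d\tau$ under $\tau\mapsto(\tau,\ell \bmod 2\pi)$ converges weakly to $d\tau\,d\ell/2\pi$. The images of $\bu\,d\tau$ and $c\,d\tau$ are dominated by that image. Along a subsequence, they converge to measures with densities that satisfy $|\bu|\le c\le1$.

The state equations, Eq.~\eqref{slow}, and the maximum condition are affine in $(\bu,c)$, with coefficients continuous in $(I,w,P,\lambda,\ell)$ up to $O(\varepsilon)$. They pass to the limit and give Eqs.~\eqref{avg} and \eqref{avgpmp}, with $\nu$ equal to the Lipschitz function $(h-K)/n$.

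To see that $\nu$ is constant, note that $K$ is the maximum of $b\av{\bp\cdot\bu-\lambda c}$ over all controls, and that the actual control attains it. For almost every $\tau$, $K'$ may therefore be computed with the control frozen. The Hamiltonian terms cancel, leaving $K'=-\nu n'$. Since $n\nu+K=h$, it follows that $\nu'=0$.

2. Clearly $j\equiv0$. At $j=0$, the normal thrust $u_n$ acts only on $j$ and the in-plane thrust only on $(n,E)$. If $P_j$ is the costate of $j$ and $p_n$ is the normal component of $\bp$, then
\[
0=P_j\cdot j'=b\av{p_nu_n}=b\av{c\,p_n^2/|\bp|}
\]
almost everywhere on the open set where $P_j\ne0$. There $p_n$ has finitely many zeros in $\ell$, so $c=0$ and $P_j'=0$. Thus either $P_j\equiv0$, or $P_j$ is a nonzero constant and no fuel is spent. The second case is excluded.
\end{proof}

A \emph{critical sequence} is a sequence of confined extremals that are not regular, all in the same setting, with $\varepsilon\to0$, $\max_t i(t)\to0$, and $w(t_f)$ bounded away from zero. Then $\tau_f\ge T(w(t_f))$ is bounded away from zero too. On each extremal, let $t_*$ be the start of an interval that violates regularity, and impose Eq.~\eqref{norm} at $t_*$. We may assume that the boundary orbits, $\ell(t_*)$, and $h$ converge, and that
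\[
(z,\lambda)(t_*)\to(z_*,\lambda_*),\qquad w(t_f)\to\bar w>0,\qquad \tau_f\to\bar\tau\in(0,\infty],\qquad h\tau_f\to\eta .
\]
In setting (N), Lemma \ref{lem:avg} shows that the out-of-plane components of $z$ tend to zero uniformly. All limits of $z$ are therefore planar in both settings.

\begin{lemma}\label{lem:zeros}
For a critical sequence, either $P_*=0$ and $\lambda_*=0$, or $z_*\in Z$ and $|\bp(z_*,\cdot)|\equiv\lambda_*>0$.
\end{lemma}

\begin{proof}
Measure $t$ from $t_*$ and select seven zeros of $S$. They converge to points of an interval shorter than the limit period. On bounded time intervals, $\lambda\to\lambda_*$ uniformly and the primer converges in $C^3$ to the Kepler primer of $z_*$. Its squared norm $F$ satisfies $\sqrt F=\lambda_*$ at the limit points. If $P_*=0$, this gives $\lambda_*=0$. Assume that $P_*\ne0$.

By Eq.~\eqref{pmp}, $d(bS)/dt=b\,d|\bp|/dt$ wherever $\bp\ne0$. Hence the derivative of $|\bp|^2$ vanishes strictly between any two zeros of $S$, either by Rolle's theorem or because $\bp$ vanishes there. If $k$ of the zeros converge to the same point, repeated use of Rolle's theorem shows that $F^{(l)}=0$ at that point for $1\le l\le\min(k-1,4)$. For $l=4$, note that the third derivative of $|\bp|^2$ is a smooth function of $(\br,\bv,\bp,\dot\bp)$. Its time derivative differs from the Keplerian expression by $O(\varepsilon)$, and has mean zero between two of its zeros.

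If $k\ge5$ at some point, Lemma \ref{lem:kepler}.2 gives $z_*\in Z$. Otherwise $F-\lambda_*^2$ has at least seven zeros in one period, counted with multiplicity. It then vanishes identically by Lemma \ref{lem:kepler}.1, and again $z_*\in Z$. In both cases $F$ is constant, so it equals $\lambda_*^2$.
\end{proof}

The next two lemmas propagate this information from one revolution to the whole transfer. They use the planar coordinates $(V,E)$, where
\[
V=-\frac{1-e^2/4}{L},\qquad P=\kappa\,dV+Q\cdot dE .
\]
On circular orbits $V=-a^{-1/2}$. Moreover, $Z=\{E=Q=0\}$, $\partial_Vn\ne0$, and $\partial_En=O(e)$. With $x=e\cos\theta=L^2/r-1$ and $y=e\sin\theta=Lv_r$, one finds
\[
\frac{\partial V}{\partial v_r}=\frac y2,\qquad \frac{\partial V}{\partial v_t}=x+\frac{1-e^2/4+y^2/2}{1+x},
\]
and therefore
\begin{equation}\label{gradV}
|\nabla_{\bv}V|=1+\tfrac34x^2+\tfrac38y^2+O(e^3).
\end{equation}
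By Eq.~\eqref{primer}, the transverse component of $\nabla_\bv(Q\cdot E)$ is $2L\,Q\cdot\hat\br$ at $e=0$. Near a point of $Z$ with $\kappa\ne0$, the smooth function $|\bp|$ thus has the expansion
\[
|\bp|=|\kappa|\big(1+\tfrac34x^2+\tfrac38y^2\big)+2L\,\mathrm{sgn}(\kappa)\,Q\cdot\hat\br+O\big(e^3+e|Q|+|Q|^2\big).
\]
Put $Y=e^2+|Q|$. Near such a point,
\begin{equation}\label{normal}
\max_\ell|\bp|\ge|\kappa|+\frac YC,\qquad \big||\bp|-|\kappa|\big|+\big|\partial_V|\bp|\big|\le CY,\qquad \big|\partial_E|\bp|\big|\le C(e+|Q|).
\end{equation}

\begin{lemma}\label{lem:hzero}
If $h\to0$ along a critical sequence, then $\max_t e(t)\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\limsup\max_{t,\ell}\big(|\bp(z(t),\ell)|-\lambda(t)\big)\le0$.} Otherwise, apply Lemma \ref{lem:avg} with the origin at times where this quantity stays above a positive constant. The limit has $h=0$ and $K(0)>0$. Hence $\nu<0$, and $K=-n\nu$ is bounded below by a positive constant. Since $K=b\av{Sc}\le Cw'$ and $w\le W$, the limit interval is bounded. It therefore contains the limit of the slow times corresponding to $t_*$. There $K=0$ by Lemma \ref{lem:zeros}, a contradiction.

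\emph{Step 2: a limit that allows $\bar\tau=\infty$.} Put $s=\tau/\tau_f$ and use $\sigma=w+s$ as the independent variable. In the rest of this proof, primes refer to $\sigma$. By Eq.~\eqref{bound}, the functions $(z,w,s)$ are uniformly Lipschitz on bounded intervals, so they converge uniformly along a subsequence. Equation \eqref{slow} becomes
\begin{equation}\label{sigma}
\lambda'=\gamma S_+w',\qquad P'=-\big(h\tau_f\,s'-S_+w'\big)\frac{dn}{n}-w'\,(\partial_I\bp)\cdot\frac{\bu}{c},
\end{equation}
the last term being zero when $c=0$. By Step 1, $S_+\to0$ uniformly. In the limit, $\lambda\equiv\lambda_*$ and
\[
M(\sigma):=\max_\ell|\bp(z(\sigma),\ell)|-\lambda_*\le0 .
\]
If $\lambda_*=0$, then $P\equiv0$, and integration of Eq.~\eqref{sigma} gives $\eta=0$. This contradicts Eq.~\eqref{norm}. Thus $\lambda_*>0$, and $z_*\in Z$ by Lemma \ref{lem:zeros}.

Let $X_\ell=(\partial_P|\bp|,-\partial_I|\bp|)$ be the Hamiltonian vector field of $|\bp(\cdot,\ell)|$, and let $X$ be that of $\ln n$. Along the sequence, $z'=w'X_\ell+\eta s'X+o(1)$, and $|\bp|=\lambda_*+o(1)$ whenever $w'>0$. Uniform limits of approximate solutions of an upper semicontinuous differential inclusion with compact convex values are solutions \cite{aubin}. Hence, for almost every $\sigma$, the limit satisfies
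\begin{equation}\label{incl}
z'=\sum_k m_kX_{\ell_k}+\eta s'X,\qquad \sum_km_k=w',\qquad |\bp(z,\ell_k)|=\lambda_*,
\end{equation}
with finitely many weights $m_k>0$.

\emph{Step 3: the limit stays in $Z$.} The set of $\sigma$ with $z(\sigma)\in Z$ is closed and nonempty. We show that it is open. Let $z(\sigma_0)\in Z$, so that $|\kappa|\le\lambda_*$ there. If the inequality is strict, then $w'=0$ nearby. In that case $E$ stays zero, and $Q'=-\eta s'\partial_E\ln n=0$.

Suppose that $|\kappa(\sigma_0)|=\lambda_*$, and work in a small neighborhood of $\sigma_0$. The primer is nearly tangential there, so the numbers
\[
d\ln n\,(X_\ell)=-\,d|\bp(\cdot,\ell)|\,(X)
\]
have one sign for all $\ell$ and are bounded away from zero. Consider an interior point where Eq.~\eqref{incl} holds with $w'>0$. Since $M\le0$, each function $|\bp(z(\cdot),\ell_k)|$ has a maximum there, and its derivative vanishes. Multiply these derivatives by $m_k$ and add them. The mutual Poisson brackets cancel by antisymmetry, which leaves
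\[
\eta s'\sum_km_k\,d\ln n\,(X_{\ell_k})=0 .
\]
Thus $\eta s'=0$ and $M'=0$ almost everywhere on $\{w'>0\}$. On $\{w'=0\}$ we have $z'=\eta s'X$, so $M'$ has a fixed sign and $|M'|\ge|\eta|s'/C$. Consequently,
\[
|M(\sigma)|\ge|\eta|\,|s(\sigma)-s(\sigma_0)|/C .
\]

On the interval around $\sigma_0$ where the right-hand side vanishes, Eqs.~\eqref{normal} and \eqref{incl} give $|\kappa'|\le CY$. Together with $M\le0$, this yields
\[
Y(\sigma)\le C\big(\lambda_*-|\kappa(\sigma)|\big)\le C\Big|\int_{\sigma_0}^{\sigma}Y\Big| ,
\]
so $Y=0$ by Gronwall's inequality. In the rest of the neighborhood $M<0$. There is no thrust, and $E$ and $Q$ remain zero as before.
\end{proof}

\begin{lemma}\label{lem:nu}
Consider a planar averaged extremal with $\nu\ne0$.
\begin{enumerate}
\item If $z\in Z$ at one time, then $z\in Z$ at all times.
\item If $P=0$ at one time, then $E$ stays on a fixed line through the origin.
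\end{enumerate}
\end{lemma}

\begin{proof}
If $P(0)=0$, Eq.~\eqref{avgpmp} gives
\begin{equation}\label{cusp}
P(\tau)=-\tau\nu\,dn+O(\tau^2).
\end{equation}
The zeros of $P$ are therefore isolated. If moreover $\lambda(0)=0$, then $\lambda=O(\tau^2)$. Since $\nabla_\bv n=-3a^{-1/2}\bv$ never vanishes, it follows that
\begin{equation}\label{full}
P(0)=0,\ \lambda(0)\le0\quad\Longrightarrow\quad S>0\ \text{ for all $\ell$ and all small $\tau\ne0$}.
\end{equation}

1. It suffices to show that $z(0)\in Z$ implies $z\in Z$ near $\tau=0$. First, on each side of $0$ the function $S$ has a strict sign that is independent of $\ell$. This is clear if $|\kappa(0)|\ne\lambda(0)$, and it follows from Eq.~\eqref{full} if both vanish. If $|\kappa(0)|=\lambda(0)>0$, Eq.~\eqref{normal} gives $|Q'|\le C(e+|Q|)=O(\tau)$, so that $Y=O(\tau^2)$. Then $\kappa'=-\nu\,\partial_Vn+O(\tau^2)$ and $\lambda'=O(\tau)$. Hence $S=k\tau+O(\tau^2)$ uniformly in $\ell$, with a constant $k\ne0$.

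On a side where $S<0$, both $E$ and $Q$ stay zero. On a side where $S>0$, $z$ follows the Hamiltonian vector field of $n\nu+b\av{|\bp|}$. In all cases $|\kappa|\ge|\tau|/C$, and $Q/\kappa\to0$ as $\tau\to0$; when $\kappa(0)=0$, this comes from Eq.~\eqref{cusp}. The function $\av{|\bp|}$ is smooth in this region and homogeneous of degree one in $P$. By rotational symmetry it is even in $(E,Q)$. Therefore
\[
|E'|\le C\big(e+|Q|/|\kappa|\big),\qquad |Q'|\le C(e+|Q|).
\]
Let $\bar e$ be the maximum of $e$ between $0$ and $\tau$. The second inequality gives $|Q|\le C|\tau|\bar e$, and the first then gives $\bar e\le C|\tau|\bar e$. Thus $E=Q=0$ for small $\tau$.

2. By part 1, we may assume that $(E,Q)$ never vanishes. Whenever $P\ne0$, both $\bp$ and $S$ then have finitely many zeros in $\ell$, by Lemma \ref{lem:kepler}. By dominated convergence, $n\nu+b\av{S_+}$ is differentiable in $z$ at such points, and $z'$ is its Hamiltonian vector field. This function is invariant when the same orthogonal map acts on $E$ and $Q$. For a reflection $R$, the corresponding symmetry is $(\br,\bv)\mapsto(R\br,-R\bv)$.

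Rotational invariance makes $E\times Q$ constant, and it is zero when $P=0$. Thus $E$ and $Q$ span a line at every time. The reflection in that line fixes $z$, so $E'$ and $Q'$ lie on the line as well. Its direction is locally Lipschitz with zero derivative, and hence constant.
\end{proof}

The last two lemmas express optimality. Averaged trajectories now start with $w=0$, and their \emph{cost} is the final value of $w$.

\begin{lemma}\label{lem:recover}
Let an averaged trajectory join $I_0$ to $I_1$ with duration $\tau_1$ and cost $w_1$, and let $\alpha>0$. Consider boundary conditions with $\varepsilon\to0$, with orbits tending to $I_0$ and $I_1$, with arbitrary longitudes, and with $\tau_f\ge\tau_1+\alpha$. They are eventually met exactly by solutions of Eq.~\eqref{dyn} with $w(t_f)\le w_1+\alpha$.
\end{lemma}

\begin{proof}
We use the first-order averaging theorem \cite{sanders}: under a Lipschitz feedback that is periodic in $\ell$, the exact slow variables converge to the averaged ones uniformly on bounded intervals of $\tau$. For a compact family of smooth feedbacks, the error is $O(\varepsilon)$ uniformly.

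Choose $\tau_2\in(0,\alpha)$ so small that full thrust during $\tau_2$, starting from $w\le w_1+\alpha/2$, costs less than $\alpha/2$. The set $\{|\bu|\le c\le1\}$ is the convex hull of $\{|\bu|=c\le1\}$. Hence the pairs $(\bu,|\bu|)$ with $\bu(\tau,\ell)$ smooth are weak-$*$ dense among averaged controls, and solutions of Eq.~\eqref{avg} depend continuously on the control in this topology. Given $d>0$, the exact system can therefore eventually be steered, at slow time $\tau_1$, to an orbit $\hat I$ within $d$ of $I_1$, at a cost of at most $w_1+\alpha/2$.

Restart $\tau$ from zero. For parameters $|A-I_1|\le d$ and $|B|\le d$, define on $[0,\tau_2]$
\[
\Phi(\tau)=\hat I+\frac{\tau}{\tau_2}(A-\hat I)+B\sin\frac{\pi\tau}{\tau_2}\,\frac{\partial}{\partial n},\qquad
\bu=b^{-1}G^\top\av{GG^\top}^{-1}\Phi'(\tau).
\]
This feedback satisfies $|\bu|\le1$ if $d$ is small, and its averaged trajectory is $\Phi$. Let $\Delta\ell$ be the longitude swept during this phase. The continuous map $(A,B)\mapsto(I(\tau_2),\varepsilon\Delta\ell)$ is within $O(\varepsilon)$ of the invertible affine map
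\[
(A,B)\mapsto\Big(A,\ \frac{\tau_2}{2}\big(n(\hat I)+n(A)\big)+\frac{2\tau_2}{\pi}B\Big).
\]
By Brouwer's theorem, its image contains a ball of fixed radius around the affine image of $(I_1,0)$. The values of $\varepsilon\Delta\ell$ for which a coast on the target orbit ends at the prescribed longitude at $t_f$ are spaced by $2\pi\varepsilon$. We can thus reach the target orbit with one of these values, and then coast.
\end{proof}

Given two orbits and a pair $(\bar\tau,\bar w)$, a \emph{shortcut} is an averaged trajectory between them with duration less than $\bar\tau$ and cost less than $\bar w$. Lemma \ref{lem:recover} shows that the limit data of fuel-optimal transfers with $\varepsilon\to0$ admit no shortcut.

\begin{lemma}\label{lem:multiplier}
Let an averaged trajectory of duration $\bar\tau<\infty$ and cost $\bar w>0$ admit no shortcut. Then there is a nowhere vanishing $\tilde P$ such that, with $\tilde\bp=G^\top\tilde P$ and with the given control,
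\begin{equation}\label{tilde}
\tilde P'=-b\av{(\partial_I\tilde\bp)\cdot\bu},\qquad \tilde\bp\cdot\bu=|\tilde\bp|\,c .
\end{equation}
\end{lemma}

\begin{proof}
Among averaged trajectories between the same orbits, with free duration $\tau_1$ and cost $w_1$, the given one minimizes $\max(\tau_1-\bar\tau,\,w_1-\bar w)$. The controls, viewed as functions of $\ell$, form a compact metric space in the weak-$*$ topology, and the PMP holds for such control spaces \cite{warga}. It gives costates $(\tilde P,\tilde\lambda)$ that satisfy Eq.~\eqref{avgpmp} with $\nu=0$. The multipliers of the two terms in the maximum are $\tilde h\ge0$ and $\tilde\lambda(\bar\tau)\ge0$. The pair $(\tilde P,\tilde\lambda)$ is nontrivial, since otherwise $\tilde h=\tilde K=0$ as well.

Equation \eqref{tilde} follows. Its first part is linear and homogeneous, so $\tilde P$ vanishes nowhere or everywhere. In the second case $\tilde\lambda'=-\gamma\tilde\lambda w'$, so $\tilde\lambda>0$ throughout and $c=0$. This contradicts $\bar w>0$.
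\end{proof}

\subsection{Proof of Theorem 1}
\begin{proof}
Suppose that the theorem fails. On $\mathcal D$ we have $|\dot I|\le C\dot w$, so the hypothesis on the eccentricity vectors bounds $w(t_f)$ away from zero. We obtain a critical sequence with $|\mathbf e(0)\times\mathbf e(t_f)|\ge\delta$. By Lemma \ref{lem:hzero}, the limit of $h$ is not zero. Equation \eqref{norm} then gives $\bar\tau<\infty$, and the sequence converges to a planar averaged extremal on $[0,\bar\tau]$.

At $\tau_*=\lim\varepsilon t_*$, Lemma \ref{lem:zeros} gives $K=0$, so $\nu=h/n\ne0$. It also gives $P=0$ or $z\in Z$ there. In either case, Lemma \ref{lem:nu} shows that $E(0)\times E(\bar\tau)=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
If the theorem fails, there is a critical sequence of fuel-optimal transfers, each of which violates Eq.~\eqref{spiral}. Its limit data admit no shortcut.

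\emph{Step 1: $\max_te(t)\to0$.} If $h\to0$, this is Lemma \ref{lem:hzero}. Otherwise, as in the previous proof, the limit is a planar averaged extremal on $[0,\bar\tau]$ with $\nu\neq0$. By Lemma \ref{lem:nu}.1, it suffices to show that $z_*\in Z$. By Lemma \ref{lem:zeros}, the only case to examine is $P(\tau_*)=0$, $\lambda(\tau_*)=0$.

By Eqs.~\eqref{cusp} and \eqref{full}, there is an open interval $\mathcal J$ adjacent to $\tau_*$ on which $c=1$, $\bu=\bp/|\bp|$, and $P/|P|$ is close to a multiple of $dn$. Since $\bv\times\bg\neq0$, we may assume that $\bp\times\dot\bp\ne0$ along the Kepler orbit $I(\tau)$ for each $\tau\in\mathcal J$.

Let $\tilde P$ be given by Lemma \ref{lem:multiplier}. On $\mathcal J$, Eq.~\eqref{tilde} gives $\tilde\bp=f\bp$ for a scalar function $f(\tau,\ell)$. At fixed $\tau$, both vectors solve the primer equation, so $\ddot f\bp+2\dot f\dot\bp=0$. Hence $\dot f=0$, and $\tilde P=f(\tau)P$ with $f\ne0$ locally Lipschitz. Comparison of Eqs.~\eqref{avgpmp} and \eqref{tilde} now gives
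\[
f'P=f\nu\,dn .
\]
Since $f\nu\ne0$, we have $P=\psi\,dn$ on $\mathcal J$, with $\psi\ne0$. In the coordinates $(n,E)$, the $E$-component of the equation for $P'$ becomes
\[
0=b\,|\psi|\,\partial_E\av{|\nabla_\bv n|},\qquad
\av{|\nabla_\bv n|}=\frac{3}{2\pi a}\int_0^{2\pi}\sqrt{1-e^2\cos^2\phi}\;d\phi .
\]
The integral has a strictly negative derivative for $e>0$. Thus $e=0$ on $\mathcal J$, and $z_*\in Z$.

\emph{Step 2: the cost is that of the spiral.} The limit boundary orbits are circles. Let $\Delta$ be the absolute difference of their speeds, which is also that of their values of $V$. Equation \eqref{gradV} and Step 1 give $\bar w\ge\Delta$. Tangential full thrust joins the two circles in Eq.~\eqref{avg} with cost $\Delta$ and duration $T(\Delta)$. Since $\bar\tau\ge T(\bar w)$, this would be a shortcut if $\bar w>\Delta$. Hence $\bar w=\Delta>0$.

\emph{Step 3: there is no spare time.} Suppose that $\bar\tau>T(\Delta)$, and choose $\alpha\in(0,1/2)$ with $T(\Delta)/(1-\alpha)<\bar\tau$. Consider the controls
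\[
c=1-\alpha+\alpha\,\mathbf k\cdot(\cos\ell,\sin\ell),\qquad \bu=\pm c\,\frac{\nabla_\bv V}{|\nabla_\bv V|},\qquad |\mathbf k|\le1,
\]
with the sign that moves $V$ toward its target. They give $w'=(1-\alpha)b$. For small $e$, Eq.~\eqref{gradV} gives
\[
|V'|\ge(1+e^2/4)\,w' .
\]
Moreover, $dE/dV$ is a smooth function of $(V,E,\mathbf k)$ that equals $\alpha L\mathbf k/(1-\alpha)$ at $E=0$. By the implicit function theorem, a suitable $\mathbf k(V)$ produces any path $E(V)$ that is small enough in $C^1$. Take a path that vanishes at both ends but not identically. Its cost is less than $\Delta$, and its duration is less than $T(\Delta)/(1-\alpha)$. It is a shortcut, which is impossible.

Therefore $\bar\tau=T(\bar w)$, and $\varepsilon\int(1-c)\,dt=\tau_f-T(w(t_f))\to0$. All three inequalities in Eq.~\eqref{spiral} eventually hold, a contradiction.
\end{proof}

\subsection{Proofs of the Corollaries}
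\begin{proof}[Proof of Corollary \ref{cor1}]
Since the orbits are distinct and $|\dot I|\le C\dot w$, the cost is bounded away from zero. For small $\delta$, the first inequality in Eq.~\eqref{spiral} fails in case 1. In case 2, the last two would give $\tau_f<kT(\Delta)$.

For part 3, let $\mathcal D$ be a compact neighborhood of the given orbit. Choose a smaller neighborhood $U$ and $W>0$ such that no trajectory starting in $U$ leaves $\mathcal D$ while $w\le W$. Shrink $U$ so that the feedback in the proof of Lemma \ref{lem:recover} joins any two of its orbits by an averaged trajectory of duration $T(W)/2$. Its cost is less than $W$. Optimal transfers with $w(t_f)>W$ have $\tau_f>T(W)$, so Lemma \ref{lem:recover} excludes them for small $\varepsilon$. All optimal transfers are then confined.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Take transfers as in the corollary, with $\varepsilon$ and both boundary inclinations tending to zero. It suffices to show that $\max_ti(t)\to0$. By Lemmas \ref{lem:avg} and \ref{lem:recover}, a subsequence converges to an averaged trajectory that has positive cost, joins two orbits in the reference plane, and admits no shortcut.

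The normal thrust $u_n$ only rotates the orbit rigidly, with averaged angular velocity $b\av{u_n\br}/L$. Undoing this rotation gives a planar averaged trajectory. It has the same $a$, $e$, and $w$, and its control consists of the same $c$ and the in-plane part of $\bu$. One end is circular, so a fixed rotation of the plane restores both boundary orbits. This trajectory admits no shortcut either. By Lemma \ref{lem:multiplier}, the in-plane part of $\bu$ has norm $c$ almost everywhere. Hence $u_n=0$, and the limit is planar.
\end{proof}

\section{A Spatial Example}\label{sec:space}
Lemma \ref{lem:kepler}.2 is false in three dimensions, and so is Theorem \ref{thm1} without a bound on the inclination. Spatial intermediate-thrust arcs themselves go back to Marchal \cite{marchal}. The example below places one, at arbitrarily small thrust, on a transfer that changes the orbit by a fixed amount.

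\begin{proposition}
There are $\mathcal D$, $W$, and $\delta>0$ such that, for every small $\varepsilon$, some confined spatial extremal with $\varepsilon t_f\le W$ and $|\mathbf e(0)\times\mathbf e(t_f)|\ge\delta$ has a singular arc with $0<c<1$. The radial thrust on this arc points inward, as Robbins' necessary condition requires.
\end{proposition}

\begin{proof}
At $t=0$ take $w=0$, $\lambda=1$, $\bv=(v_1,v_2,v_3)$, and
\[
\br=(1,0,0),\qquad \bp=(\xi,\zeta,0),\qquad \dot\bp=(0,0,\omega),\qquad \zeta=\sqrt{1-\xi^2},\quad \omega=\sqrt{1-3\xi^2}.
\]
Let $F=|\bp|^2$ and $\bu=c\,\bp/|\bp|$. At $t=0$ we have $\dot F=\ddot F=0$ and
\[
F^{(3)}=6(\omega^2v_1+2\xi\zeta v_2),\qquad H_0=-\omega v_3-\xi,\qquad F^{(4)}=F_4(\xi,\bv)+6\varepsilon c\,\xi(3-5\xi^2),
\]
where $F_4$ is the Keplerian value. For $\xi=v_1=v_3=0$, the Kepler primer is
\[
\bp=\Big(O(t^3),\ 1-\tfrac12t^2+\tfrac{9v_2^2-2}{24}t^4+O(t^5),\ t-\tfrac16t^3+O(t^4)\Big),
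\]
so $F_4=18v_2^2-6$. The system $F^{(3)}=H_0=F^{(4)}=0$ with $c=1/2$ thus has the solution $\bv=(0,1/\sqrt3,0)$ at $\xi=0$, and its Jacobian in $\bv$ is invertible there. It has a nearby solution for all small $\xi$ and $\varepsilon$.

Fix a small $\xi<0$. The equation $F^{(4)}=0$ defines a smooth feedback $c$, which stays close to $1/2$ for a short time. Under it, $F\equiv1$ and $\lambda\equiv1$. This is the singular arc. For $\lambda>0$, the maximizing controls form a compact convex set that depends upper semicontinuously on the costates. The arc can therefore be continued as an extremal \cite{aubin}. It remains confined up to a small slow time $\tau_f$ that is independent of $\varepsilon$. Since $h=0$, Eq.~\eqref{bound} bounds the costates, and Lemma \ref{lem:avg} applies.

It remains to show that the apsidal line moves in the averaged limit. At $\xi=0$, the orbit has $e=2/3$ and the initial point is its apoapsis. The in-plane part of the Kepler primer is $\frac32J\br-\frac{\sqrt3}{2}\bv$, which has norm $11/5$ at periapsis. Thus $S$ is positive on an arc and, by analyticity, has finitely many zeros. The normal part of the primer is $\sqrt3\,r_2$, where $r_2$ is the second component of $\br$. The apsidal line therefore tilts out of the plane at the rate
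\[
\frac{\av{u_nr_2}}{L}=\frac{\sqrt3}{L}\,\av{c\,r_2^2/|\bp|}>0 .
\]
The averaged vector field is continuous at these data, because $S$ has finitely many zeros. The rate stays bounded away from zero for small $\xi$ and $\tau_f$, which gives $\delta$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The bang-bang assumption has been proved for confined transfers at sufficiently low thrust. In the plane, it holds for every fuel-optimal rendezvous between two given distinct orbits that are not both circular, whatever the anomalies and the time of flight. Between non-coaxial orbits, it holds for every extremal. Both conclusions persist at small inclination when the time of flight is at most of the order of the inverse of the thrust, which confirms in that regime an expectation of \cite{morelli}.

The proofs also explain why singular arcs are not seen in such computations. An arc of this kind forces the transfer either to stay almost circular or to pass through a point where the slow costates vanish. The second possibility is wasteful on an eccentric orbit, and the first is wasteful as soon as there is time to spare.

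Three questions are not settled here. The thresholds $\varepsilon_0$ and $i_0$ are not explicit. It is not decided whether optimal singular arcs do occur near the full-thrust circular spiral. Finally, the spatial example concerns extremals, so the structure of optimal transfers at large inclination remains open.

\end{document}
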